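# Sharp convergence criteria for two extragradient methods with unbounded linear monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thong and Gibali introduced an extragradient method with an inner-product line search, together with a Halpern variant, for operators that are uniformly continuous on bounded sets. We determine how far continuity can be traded for smoothness of the data in solvable unconstrained affine problems $Lx=b$. Here $L$ is any linear maximal monotone operator, possibly unbounded and non-normal.

Suppose that the initial error satisfies $\|L^ku_0\|=O((kg(k))^{k/2})$, with $g\ge1$ nondecreasing. The first method converges to a solution of every such problem if and only if $\int_2^\infty dt/(g(t)\,t\log t)=\infty$, and the convergence is then strong.

For the Halpern variant with nonincreasing weights $\alpha_n$, fix $0<a\le1/2$ and consider the $\kappa$-strongly monotone problems with $\|L^ku_0\|\le(hk^a)^k$. Convergence is uniform on this class for all $h,\kappa>0$ if and only if $\sum_{n=N}^{N^2}\alpha_n\to0$. This excludes weights of order $1/n$ and even $1/(n\log n)$. We also give a self-adjoint problem on which the first method converges strongly, while the Halpern variant with $\alpha_n=1/(n+2)$ does not converge weakly to the solution.

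**Mathematics Subject Classification.** 47H05, 47J25, 47B44, 65J10.

**Keywords.** Extragradient method, Halpern method, unbounded operator, non-normal operator, lower bound.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The variational inequality for an operator $A$ asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1.1}$$

Korpelevich's extragradient method [10] solves (1.1) for monotone Lipschitz operators. The line searches of Khobotov [9] and Iusem [8] remove the need for a Lipschitz constant. Thong and Gibali [13] modified both the line search and the second step size of Iusem's method, as follows.

**Algorithm 1.1** ([13, Algorithm 3.1]).

**Initialization:** Choose $\gamma>0$, $l,\mu\in(0,1)$ and $x_0\in C$.

**Step 1.** Let $\lambda_n$ be the largest of $\gamma,\gamma l,\gamma l^2,\dots$ for which $y_n=P_C(x_n-\lambda_nAx_n)$ satisfies
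$$\lambda_n\langle Ax_n-Ay_n,x_n-y_n\rangle\le\mu\|x_n-y_n\|^2.$$
Stop if $x_n=y_n$.

**Step 2.** Put
$$x_{n+1}=P_C(x_n-\beta_nAy_n),\qquad\beta_n=\frac{1-\mu}{\gamma}\frac{\|x_n-y_n\|^2}{\|Ay_n\|^2}.$$

Their second method adds an anchor in the manner of Halpern [7].

**Algorithm 1.2** ([13, Algorithm 3.11]). Choose $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Proceed as in Algorithm 1.1, but put
$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)P_C(x_n-\beta_nAy_n).$$

For solvable problems, [13] proves weak convergence of Algorithm 1.1 and strong convergence of Algorithm 1.2. The operator is assumed pseudo-monotone, sequentially weakly continuous, and uniformly continuous on bounded sets. Recent work beyond the Lipschitz case, such as [6,12], also concerns continuous operators. None of these results covers a non-Lipschitzian *linear* operator, since such an operator is unbounded.

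An explicit method can still be applied to an unbounded operator when the data are smooth. This idea is classical for difference schemes; see Dahlquist [4]. The closest results we know are those of Caruso and Michelangeli [2,3]. For quasi-analytic data, they prove convergence of conjugate gradients for nonnegative self-adjoint operators. They treat self-adjoint and skew-adjoint operators by passing to the square [3, Theorems 3.1 and 4.1]. Those proofs rest on the spectral theorem. We require smoother data, but allow every linear maximal monotone operator.

Throughout the rest of the paper, $C=H$ and $Ax=Lx-b$, with $L$ linear and maximal monotone and $b\in\operatorname{ran}L$. Let $p$ be the solution nearest to $x_0$, and put $u_0=x_0-p$. We prove the following.

1. Let $g\ge1$ be nondecreasing. Algorithm 1.1 converges to $p$ for all problems with $\|L^ku_0\|=O((kg(k))^{k/2})$ exactly when
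$$\int_2^\infty\frac{dt}{g(t)\,t\log t}=\infty.\tag{1.2}$$
Thus $g(t)\sim\log\log t$ is admissible and $g(t)\sim(\log\log t)^{1+\varepsilon}$ is not.

2. For bounded $g$, Algorithm 1.2 converges strongly if
$$\lim_{N\to\infty}\sum_{n=N}^{N^2}\alpha_n=0.\tag{1.3}$$
For nonincreasing weights and $0<a\le1/2$, condition (1.3) is equivalent to uniform convergence on all the classes of $\kappa$-strongly monotone problems with $\|L^ku_0\|\le(hk^a)^k$.

3. Take $\alpha_n=1/(n+2)$, the weights used in accelerated anchored methods [15]. For suitable $h$ and $\kappa$, the worst-case error of Algorithm 1.2 stays bounded away from zero even on $\kappa$-strongly monotone matrices with $\|L^ku_0\|\le h^k$. Algorithm 1.1 converges uniformly on the same class.

The matrices in our lower bounds satisfy all the assumptions of [13]. So the anchor, which was added to strengthen convergence, can destroy every rate that is independent of the modulus of continuity. All our negative results exploit a particular feature of these algorithms: the denominator $\gamma$ in Step 2 forces $\beta_n=O(\lambda_n^2)$.

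Section 2 collects the tools. Section 3 contains the convergence theorems and their converses. Section 4 gives a single problem that separates the two algorithms.

## 2. Preliminaries

**Definition 2.1.** A linear operator $L:D(L)\subset H\to H$ is *monotone* if $\langle Lv,v\rangle\ge0$ on $D(L)$, and *$\kappa$-strongly monotone* if $\langle Lv,v\rangle\ge\kappa\|v\|^2$ there. A monotone $L$ is *maximal* if $I+L$ is onto. In that case we write, for $s>0$,
$$J_s=(I+sL)^{-1},\qquad L_s=LJ_s=(I-J_s)/s.$$

**Lemma 2.2.** *Let $L$ be linear and maximal monotone.*

(i) *The operators $J_s$ are nonexpansive and commute with $L$ and with each other. The operator $-L$ generates a strongly continuous semigroup of nonexpansive linear operators.*

(ii) *We have $\langle L_sv,v\rangle\ge s\|L_sv\|^2$, and hence $\|L_s\|\le1/s$. The operator $L_s$ has the same kernel and range as $L$, and $\|L_sv\|$ is nonincreasing in $s$.*

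(iii) *We have $(\ker L)^\perp=\overline{\operatorname{ran}L}$, and $J_sv\to0$ as $s\to\infty$ for $v$ in this subspace.*

These facts are standard. For (i), see [1, Chapter 7]. Part (ii) follows from $v=J_sv+sL_sv$ and $L_t=(\frac stI+(1-\frac st)J_t)L_s$. Part (iii) follows from the mean ergodic decomposition for $J_1$ and from $J_sLv=L_sv$.

The next estimate is of Landau–Kolmogorov type. Its proof follows the classical polynomial method; compare [5].

**Lemma 2.3.** *Let $L$ be linear and maximal monotone. For $k\ge2$, $v\in D(L^k)$ and $\tau>0$,*
$$\|Lv\|\le\frac{2k^2}{\tau}\left(\|v\|+\tau^k\|L^kv\|\right).$$

*Proof.* Fix a unit vector $w$. Let $P$ be the Taylor polynomial of degree $k-1$ at zero of $s\mapsto\langle e^{-sL}v,w\rangle$. On $[0,\tau]$ we have $|P|\le\|v\|+\tau^k\|L^kv\|$. Markov's inequality gives $|P'(0)|\le2k^2\tau^{-1}\max_{[0,\tau]}|P|$. Since $P'(0)=-\langle Lv,w\rangle$, the result follows. □

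We also use two elementary facts. First, for nondecreasing $g\ge1$ and any $P>1$, integration over the intervals $[2^{P^j},2^{P^{j+1}}]$ shows that
$$(1.2)\iff\sum_j1/g\big(2^{P^j}\big)=\infty.\tag{2.1}$$
Second, if $(\pi_i)$ is a probability vector and $(\phi_i)$, $(\psi_i)$ are nonnegative and nondecreasing, then Chebyshev's inequality gives
$$\sum\pi_i\phi_i\psi_i\ge\Big(\sum\pi_i\phi_i\Big)\Big(\sum\pi_i\psi_i\Big).\tag{2.2}$$

## 3. Main results

**Condition 3.1.** We have $C=H$ and $Ax=Lx-b$, where $L$ is linear and maximal monotone and $b\in\operatorname{ran}L$.

**Condition 3.2.** The function $g:[1,\infty)\to[1,\infty)$ is nondecreasing. The vector $u_0=x_0-p$ lies in the domain of every power of $L$, and for some $D>0$,
$$\|u_0\|\le D,\qquad\|L^ku_0\|\le D\,(kg(k))^{k/2}\quad(k\ge1).$$

Since $L^ku_0=L^{k-1}Ax_0$, this is a smoothness condition on the initial residual. For bounded $L$ it always holds with a constant $g$. Scaling $u_0$ does not change the step sizes, so we take $D=1$ in the convergence proofs.

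The parameters $\gamma,l,\mu$ are arbitrary and fixed. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on them, unless stated otherwise. Put
$$\theta=1-\mu,\qquad u_n=x_n-p,\qquad r_n=Lu_n,\qquad\delta_n=\beta_n\lambda_n,$$
$$\varrho_n=\frac{\langle Lr_n,r_n\rangle}{\|r_n\|^2},\qquad\sigma_n=\frac{\|Lr_n\|}{\|r_n\|},\qquad q_n(t)=1-\beta_nt+\delta_nt^2.$$
With $\alpha_n\equiv0$ for Algorithm 1.1, both methods read
$$u_{n+1}=\alpha_nu_0+(1-\alpha_n)q_n(L)u_n.\tag{3.1}$$

Every $u_n$ lies in $(\ker L)^\perp$ and in the domain of every power of $L$. If a method stops, then $r_n=0$, so $x_n=p$. We then continue the sequence constantly. This case needs no further discussion in the convergence proofs.

**Lemma 3.1.** *Under Conditions 3.1–3.2 the line search terminates, and*
$$\min\{\gamma,l\mu/\varrho_n\}\le\lambda_n\le\min\{\gamma,\mu/\varrho_n\},\qquad\beta_n\le\frac{\lambda_n^2}{\gamma\theta}\le\frac{\lambda_n}\theta,\tag{3.2}$$
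$$\beta_n\sigma_n^2\lesssim1,\qquad\delta_n\gtrsim(1+\varrho_n)^{-1}(1+\sigma_n)^{-2}\ge(1+\sigma_n)^{-3},\tag{3.3}$$
$$\|q_n(L)u_n\|^2\le\|u_n\|^2-\theta\delta_n\|r_n\|^2,\tag{3.4}$$
$$\|q_n(L)v\|\le\|v\|+\frac{2\delta_n}\theta\|L^2v\|\quad\forall v\in D(L^2).\tag{3.5}$$
*In particular, $\|u_n\|\le\|u_0\|$ for all $n$.*

*Proof.* The line-search test is $\lambda\varrho_n\le\mu$, which gives termination and the bounds on $\lambda_n$. Moreover,
$$Ay_n=r_n-\lambda_nLr_n,\qquad\langle Ay_n,r_n\rangle\ge\theta\|r_n\|^2,\qquad\beta_n=\frac{\theta\lambda_n^2\|r_n\|^2}{\gamma\|Ay_n\|^2}.$$
Hence
$$\theta\|r_n\|\le\|Ay_n\|\le(1+\lambda_n\sigma_n)\|r_n\|,\qquad\lambda_n\sigma_n\|r_n\|\le(1+1/\theta)\|Ay_n\|.$$
These inequalities and $\varrho_n\le\sigma_n$ prove (3.2) and (3.3).

As in [13], monotonicity gives
$$\langle Ay_n,u_n\rangle\ge\langle Ay_n,x_n-y_n\rangle\ge\theta\lambda_n\|r_n\|^2\ge\beta_n\|Ay_n\|^2.$$
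Expanding $\|u_n-\beta_nAy_n\|^2$ yields (3.4).

Finally, $v-\beta_nLv=J_{\beta_n}(v-\beta_n^2L^2v)$ and $\beta_n^2\le\delta_n/\theta$. This proves (3.5). □

The next lemma takes the place of a spectral decomposition. It says that the steps cannot remain very short from time $N$ to time $N^{16}$.

**Lemma 3.2.** *There is $N_0=N_0(\gamma,l,\mu)$ with the following property, for both algorithms. Assume Conditions 3.1–3.2 with $D=1$. Let $N\ge N_0$ and $G:=g(4N^{16})\le N$. If $\|r_n\|\ge n^{-2}$ for $N\le n<N^{16}$, then*
$$\sum_{N\le n<N^{16}}\delta_n\ge\frac{\theta}{16eG}.$$

*Proof.* Suppose not. Put $\varepsilon_j=2\delta_j/\theta$, so that $\varepsilon_j\le\bar\varepsilon:=2\gamma^2/\theta^2$ and
$$\Delta:=\sum_{N\le j<N^{16}}\varepsilon_j<\frac1{8eG}.$$
Write $\prod_{j<n}(1+\varepsilon_jt)=\sum_{i=0}^nc_{n,i}t^i$. By (3.1), (3.5) and induction on $n$,
$$\|L^{2k}u_n\|\le\sum_{i=0}^nc_{n,i}\|L^{2k+2i}u_0\|\quad(k\ge0).$$
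The anchor does not affect the induction, because the right-hand side is at least $\|L^{2k}u_0\|$.

For $k\le2N^{16}$ we have $\|L^{2k}u_0\|\le M_k:=(2kG)^k$. The sequence $M_k$ is increasing, and
$$M_{2N+i}\le(2eG)^{2N+i}(2N+i)!\le(4eG)^{2N+i}(2N)!\,i!.$$
Let $N\le n<N^{16}$. The first $N$ factors of the product form a polynomial of degree $N$ whose coefficients sum to at most $(1+\bar\varepsilon)^N$. The coefficient of $t^i$ in the product of the remaining factors is at most $\Delta^i/i!$. Therefore
$$\|L^{2N}u_n\|\le(1+\bar\varepsilon)^N\sum_{i\ge0}\frac{\Delta^i}{i!}M_{2N+i}\le2(1+\bar\varepsilon)^N(4eG)^{2N}(2N)!\le(cN^2)^{2N},$$
where $c$ depends only on $\gamma$ and $\mu$.

Apply Lemma 2.3 to $r_n$ with $k=2N-1$ and $\tau=N^{-3}$. For large $N$,
$$\tau^k\|L^kr_n\|\le N^3(c/N)^{2N}\le N^{-32}\le\|r_n\|.$$
Hence $\sigma_n\le16N^5$, and (3.3) gives $\delta_n\gtrsim N^{-15}$. Summing over $N\le n<N^{16}$ yields $\Delta\gtrsim N$. This is a contradiction if $N_0$ is large enough. □

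### 3.1. The method without an anchor

**Theorem 3.3.** *Assume Conditions 3.1–3.2 and (1.2). Then the sequence generated by Algorithm 1.1 converges strongly to $p$.*

*Proof.* By (3.4), $\|u_n\|$ is nonincreasing and
$$\sum_n\delta_n\|r_n\|^2\le1/\theta.\tag{3.6}$$
It therefore suffices to find a subsequence of $\{u_n\}$ that tends to zero.

**Claim 1.** *If $\|r_n\|<n^{-2}$ infinitely often, then $u_n\to0$.*

We have $u_n=u_0-Lw_n$, where $w_n=\sum_{j<n}(\beta_ju_j-\delta_jr_j)$. By (3.2) and (3.6), $\|w_n\|\lesssim n$. For every $s>0$,
$$u_n=J_su_n+sJ_sr_n=J_su_0-L_sw_n+sJ_sr_n.$$
Take $s=n^{3/2}$. By Lemma 2.2, all three terms tend to zero along the indices in question.

**Claim 2.** *If $\|r_n\|\ge n^{-2}$ for all large $n$, then $\sum\delta_n=\infty$.*

Put $N_j=2^{16^j}$ and $G_j=g(4N_{j+1})\le g(N_{j+2})$. By (2.1), $\sum1/G_j=\infty$. The indices with $G_j>N_j$ contribute a finite amount to this sum. For all other large $j$, apply Lemma 3.2 to the disjoint intervals $[N_j,N_{j+1})$.

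**Claim 3.** *If $\sum\delta_n=\infty$, then $u_n\to0$.*

Put $\eta_n=\lambda_n/\theta\ge\beta_n$. For $d,f\in H$ and $w=L_{\eta_n}(d+\eta_nf)$, Lemma 2.2(ii) gives
$$\|d-\beta_nw\|^2\le\|d\|^2-\frac{\delta_n}\theta\big(\|w\|^2-2\langle w,f\rangle\big)\le\|d\|^2+\frac{\delta_n}\theta\|f\|^2.\tag{3.7}$$

Let $\Pi_{m,n}=\prod_{m\le j<n}(I-\beta_jL_{\eta_j})$ and $s=\gamma/\theta$. Taking $f=0$ in (3.7) shows that the factors are nonexpansive. Since $\eta_n\le s$, it also shows that
$$\sum_{n\ge m}\delta_n\|\Pi_{m,n}L_sv\|^2<\infty\quad\forall v\in H.$$
The norms in this sum are nonincreasing in $n$, so they tend to zero. Thus $\Pi_{m,n}\to0$ pointwise on $\overline{\operatorname{ran}L}$ as $n\to\infty$.

Now put $v_n=J_1u_n=u_n-L_1u_n\in\overline{\operatorname{ran}L}$. From $L=L_{\eta_n}(I+\eta_nL)$ and $\eta_n-\lambda_n=\mu\eta_n$ we obtain
$$v_{n+1}=v_n-\beta_nL_{\eta_n}(v_n+\eta_nf_n),\qquad f_n=\mu J_1r_n-\lambda_nL_1r_n.$$
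Here $\|f_n\|\lesssim\|r_n\|$. Applying (3.7) repeatedly to $d=v_n-\Pi_{m,n}v_m$ gives
$$\limsup_{n\to\infty}\|v_n\|^2\lesssim\sum_{j\ge m}\delta_j\|r_j\|^2.$$
Letting $m\to\infty$ shows that $v_n\to0$. Finally, $\|u_n\|\le\|v_n\|+\|r_n\|$, and $\liminf\|r_n\|=0$ by (3.6). □

**Theorem 3.4.** *Let $g\ge1$ be nondecreasing and suppose that (1.2) fails. There is a problem satisfying Conditions 3.1–3.2, with $\|Lv\|\ge\|v\|$ on $D(L)$, such that for every choice of $\gamma,l,\mu$, no subsequence of the iterates of Algorithm 1.1 converges weakly to its unique solution.*

*Proof.* Let $H=\mathbb C\oplus\ell_2$, where $\mathbb C$ is regarded as a real plane. Let $b=0$. Let $L$ act as multiplication by $\mathrm i$ on $\mathbb C$ and as $\operatorname{diag}(t_j)_{j\ge1}$ on $\ell_2$, where
$$t_j=2^{(3/2)^j}.$$
Take $u_0=(1,(c_j))$ with
$$c_j=2^{-j}\exp\big(-t_j^2/g(t_j)-t_j\log t_j\big).$$
For $k\le t_j$ we have $t_j^kc_j\le2^{-j}$. For $k>t_j$, the inequality $t^ke^{-t^2/G}\le(kG)^{k/2}$ gives $t_j^kc_j\le2^{-j}(kg(k))^{k/2}$. So Condition 3.2 holds with $D=2$. By (2.1),
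$$\sum_jt_j^{-2}\log(2/c_j)<\infty.\tag{3.8}$$

The method never stops, because $q_n(\mathrm i)=1-\delta_n-\mathrm i\beta_n\ne0$. Let $n_j$ be the first $n$ with $\lambda_nt_j<2$, and put $n_j=\infty$ if there is none. The sequence $n_j$ is nondecreasing and tends to infinity.

**Claim 1.** *There is $j_0$ such that $\lambda_n\le16/(lt_j)$ whenever $j\ge j_0$ and $n\ge n_j$.*

Fix a large $j$. Write $r_{n,i}$ for the coordinates of $r_n$ in $\ell_2$, and put
$$h_n=\|r_n\|^{-2}\sum_{i\ge j}t_ir_{n,i}^2,\qquad\text{so that}\qquad\varrho_n-t_{j-1}\le h_n\le\varrho_n.$$
If $\lambda_nt_j<2$, then $\lambda_n<\gamma$, so $\varrho_n\ge l\mu t_j/2$ by (3.2). Since $t_{j-1}=o(t_j)$, we get
$$\lambda_nt_j<2\ \Longrightarrow\ h_n\ge l\mu t_j/4.\tag{3.9}$$

We show by induction that $h_n\ge l\mu t_j/16$ for $n\ge n_j$. By (3.2), this proves the claim. The case $n=n_j$ is (3.9).

Suppose that the bound holds at $n$. Then $\lambda_n\le16/(lt_j)$, so $\beta_n\le\lambda_n$ and $\delta_n\le1$ because $j$ is large. It follows that $|q_n(\mathrm i)|\le1$ and that $q_n\ge1/2$ on $\mathbb R$. Also, $q_n\le1$ on $[0,1/\lambda_n]$ and $q_n$ increases beyond this interval. Hence the sequence
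$$\psi_0=1,\qquad\psi_i=\max\{1,q_n(t_i)\}^2\quad(i\ge1)$$
is nondecreasing.

Let $\pi_i$ be the fraction of $\|r_n\|^2$ in coordinate $i$, with $i=0$ denoting the plane. Put $\phi_i=t_i$ for $i\ge j$ and $\phi_i=0$ otherwise. By (2.2),
$$h_{n+1}\ge\vartheta\,\frac{\sum\pi_i\phi_i\psi_i}{\sum\pi_i\psi_i}\ge\vartheta h_n,$$
where $\vartheta=1$ if $\lambda_nt_j\ge1$ and $\vartheta=1/4$ otherwise. In the second case (3.9) applies. This completes the induction.

**Claim 2.** $\sum\delta_n<\infty$.

For $n<n_j$ we have $q_n(t_j)\ge1+\delta_nt_j^2/2$. Since $\|u_n\|\le2$ for all $n$, the $j$-th coordinate gives
$$\sum_{n<n_j}\log(1+\delta_nt_j^2/2)\le\log(2/c_j).\tag{3.10}$$
As $\{\delta_n\}$ is bounded, $\sum_{n<n_{j_0}}\delta_n$ is finite.

For $j>j_0$ and $n\ge n_{j-1}$, Claim 1 and (3.2) give $\delta_n\lesssim t_{j-1}^{-3}=t_j^{-2}$. So (3.10) implies
$$\sum_{n_{j-1}\le n<n_j}\delta_n\lesssim t_j^{-2}\log(2/c_j).$$
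The claim now follows from (3.8).

The planar component of $u_n$ has modulus $\prod_{j<n}|q_j(\mathrm i)|$. Each factor is positive and at least $1-\delta_j$. By Claim 2, this modulus stays bounded away from zero. □

### 3.2. The anchored method

Note that (1.3) implies $\sum_{n=N}^{N^P}\alpha_n\to0$ for every fixed integer $P$.

**Theorem 3.5.** *Assume Conditions 3.1–3.2 with $g$ bounded, and assume (1.3). Then the sequence generated by Algorithm 1.2 converges strongly to $p$.*

*Proof.* Put $s_n=\|u_n\|^2\le1$. By (3.1) and (3.4),
$$s_{n+1}\le(1-\alpha_n)s_n+2\alpha_n\langle u_0,u_{n+1}\rangle,\tag{3.11}$$
$$s_{n+1}\le s_n+\alpha_n-\theta\delta_n\|r_n\|^2.\tag{3.12}$$
Suppose that $\bar s=\limsup s_n>0$. We first select indices in the spirit of Maingé [11].

**Claim 1.** *There is an infinite set $\mathcal N$ of indices along which $s_n\to\bar s$ and $\langle u_0,u_n\rangle\ge\bar s/4$.*

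Otherwise there is $s'\in(\bar s/2,\bar s)$ such that, for large $n$, the inequality $s_{n+1}>s'$ implies $2\langle u_0,u_{n+1}\rangle\le s'$. Then (3.11) gives
$$(s_{n+1}-s')^+\le(1-\alpha_n)(s_n-s')^+.$$
Since $\sum\alpha_n=\infty$, we get $\bar s\le s'$, a contradiction.

**Claim 2.** *The vectors $v_n=J_1^2r_n$ tend to zero along $\mathcal N$.*

For $n\in\mathcal N$ put $N=\lfloor n^{1/16}\rfloor$. By (1.3), $\sum_{N\le j<n}\alpha_j\to0$. Also $\limsup(s_N-s_n)\le0$. Hence (3.12) gives
$$\sum_{N\le j<n}\delta_j\|r_j\|^2\to0.$$
By Lemma 3.2, either some $j\in[N,n)$ has $\|r_j\|<N^{-2}$, or $\sum_{N\le j<n}\delta_j$ is at least a fixed positive constant. Thus $\min_{N\le j<n}\|r_j\|\to0$.

Fix $\varepsilon>0$. For large $n\in\mathcal N$, let $m$ be the last index in $[N,n]$ with $\|r_m\|\le\varepsilon$. Since $\|L^2v_j\|=\|L_1^2r_j\|\le\|r_j\|$, (3.1) and (3.5) give
$$\|v_n\|\le\varepsilon+\|r_0\|\sum_{m\le j<n}\alpha_j+\frac2\theta\Big(\delta_m\varepsilon+\frac1\varepsilon\sum_{m<j<n}\delta_j\|r_j\|^2\Big).$$
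So $\limsup_{n\in\mathcal N}\|v_n\|\lesssim\varepsilon$, which proves the claim.

Since $v_n=J_1L_1u_n$, every weak cluster point of $\{u_n\}_{n\in\mathcal N}$ lies in $\ker L$. It is therefore orthogonal to $u_0$, which contradicts Claim 1. □

We now turn to worst-case errors. For $a\ge0$ and $h,\kappa>0$, let $E_n(a,h,\kappa)$ be the supremum of $\|x_n-p\|$ over all problems satisfying Condition 3.1 for which $L$ is $\kappa$-strongly monotone and
$$\|u_0\|\le1,\qquad\|L^ku_0\|\le(hk^a)^k\quad(k\ge1).\tag{3.13}$$
No bound is imposed on $\|L\|$ or on the dimension.

Put $\kappa_0=\mu\theta/(2\gamma)$. Whenever $\lambda_j\le\gamma$ and $\beta_j\le\gamma/\theta$, we have
$$1/2\le1-\kappa_0\beta_j\le q_j(\kappa_0)\le1.\tag{3.14}$$

The following lower bound uses transient growth of non-normal matrices, a phenomenon treated at length in [14]. An exponentially small component is amplified until it triggers the line search at a prescribed time. The steps then become so short that the anchor undoes part of the progress already made.

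**Proposition 3.6.** *Let the weights in Algorithm 1.2 be nonincreasing. There is $K=K(\gamma,l,\mu,\alpha_0)$ with the following property. Let $1\le N<n$ and suppose that*
$$s:=\sum_{N\le j<n}\alpha_j\le\frac12.$$
*Put $R=Kn/(sN)$. Then there are a $\kappa_0$-strongly monotone matrix $L$ of order $N+1$ and a vector $u_0$ such that*
$$\|L^ku_0\|\le\tfrac12\kappa_0^k+\tfrac12e^{-N}(2R)^k\quad(k\ge0),\qquad\|u_n\|\ge s/8.$$

*Proof.* In this proof the implied constants may also depend on $\alpha_0$. They do not depend on $K$, which is taken sufficiently large. Put $\Lambda=RN$. Since $\alpha_N\ge s/n$,
$$R\ge K,\qquad\Lambda\ge Kn,\qquad\alpha_N\Lambda\ge K.\tag{3.15}$$

Let $W$ be the nilpotent lower shift on $\mathbb R^N$. Then $V=(I-W)^{-1}$ is the lower triangular matrix of ones, and
$$\langle Vx,x\rangle=\tfrac12\|x\|^2+\tfrac12\Big(\sum_ix_i\Big)^2,\qquad\|V\|\le N.$$
Summing coefficients in the expansions in powers of $W$ gives, for $i\ge0$,
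$$\|V^{-i}\|\le2^i,\qquad\|V^i\|\le\binom{N-1+i}{i}\le2^{N+i}.\tag{3.16}$$

Put $B=RV$, $L=\kappa_0\oplus B$ and $b=0$. For large $K$, the matrix $L$ is $\kappa_0$-strongly monotone and $\|L\|\le\Lambda$.

Let $w=N^{-1/2}(1,\dots,1)$ and $\hat w=(0,Bw)/\|Bw\|$. From $Bw=RN^{-1/2}(1,2,\dots,N)$ we compute
$$\|Bw\|\ge\frac\Lambda2,\qquad\langle L\hat w,\hat w\rangle\ge\frac R2\cdot\frac{3N(N+1)}{2(2N+1)}\ge\frac38\Lambda.\tag{3.17}$$
The initial vector will be
$$u_0=\big(\tfrac12,\ \varepsilon B^{-2N}w\big).$$
Write $u_j=(\zeta_j,v_j)\in\mathbb R\oplus\mathbb R^N$.

To choose $\varepsilon>0$, run an auxiliary version of (3.1) for $j<N$. In it, $\lambda_j=\gamma$, and $\beta_j$ is the point of $[\theta\gamma/4,\gamma/\theta]$ nearest to
$$\theta\gamma\|r_j\|^2/\|r_j-\gamma Lr_j\|^2.$$
By (3.14), $\alpha_N/2\le\zeta_j\le1/2$ for $j\le N$. In particular the denominator never vanishes, so this process depends continuously on $\varepsilon$. Put
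$$d=(1-\alpha_0)\theta\gamma^2/4,\qquad\varepsilon_j=\varepsilon\prod_{i<j}(1-\alpha_i)\delta_i.$$
Each factor $(1-\alpha_i)\delta_i$ lies in $[d,\gamma^2/\theta]$. By the intermediate value theorem, we can choose $\varepsilon$ so that
$$\varepsilon_N=d\kappa_0^2\alpha_N/4.$$
Then $\varepsilon_j\le\varepsilon_Nd^{j-N}$. Put $\tau=4/(dR^2)$. For large $K$ we have $\tau\le1/2$, and (3.16) gives
$$\|B^kv_0\|\le\varepsilon_Nd^{-N}R^{k-2N}2^{k+2N}=\varepsilon_N\tau^N(2R)^k\le\tfrac12e^{-N}(2R)^k.$$
This is the required bound on the data.

**Claim 1.** *The matrices $T_j=I-\gamma^{-1}B^{-1}+\delta_j^{-1}B^{-2}$, $j<N$, are nonexpansive.*

Fix $x$ and put $\omega=\langle x,B^{-1}x\rangle$. Both $B$ and $B^*$ are $R/2$-strongly monotone. Hence $\|B^{-1}x\|^2$ and $\|(B^*)^{-1}x\|^2$ are at most $2\omega/R$. It follows that $|\langle x,B^{-2}x\rangle|\le2\omega/R$ and $\|T_jx-x\|^2\lesssim\omega/R$. For large $K$,
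$$\|T_jx\|^2=\|x\|^2-2\omega/\gamma+O(\omega/R)\le\|x\|^2.$$

**Claim 2.** *The auxiliary process coincides with Algorithm 1.2 up to $u_N$.*

Since $q_j(B)=\delta_jB^2T_j$, we have $v_j=\varepsilon_jB^{2j-2N}F_jw$, where
$$F_0=I,\qquad F_{j+1}=T_jF_j+\alpha_j\frac{\varepsilon}{\varepsilon_{j+1}}B^{-2j-2}.$$
All these matrices commute. The last term has norm at most $\tau^{j+1}$, so Claim 1 gives
$$\|F_j-T_{j-1}\cdots T_0\|\le2\tau,\qquad\|F_j\|\le2.\tag{3.18}$$
For $j<N$ we obtain
$$\|B^2v_j\|\le\frac{2\varepsilon_N}d\,\tau^{N-j-1}\le\kappa_0^2\zeta_j.$$
Thus $\sigma_j\le2\kappa_0\le\mu/\gamma$, and the line search accepts $\gamma$. Moreover $\theta\|r_j\|\le\|r_j-\gamma Lr_j\|\le2\|r_j\|$, so the truncation of $\beta_j$ is inactive.

From now on, $u_j$ denotes the true sequence.

**Claim 3.** *For $N\le j<n$ we have $\|q_j(L)-I\|\lesssim1/\Lambda$.*

Put $M=\varepsilon_N\|Bw\|$. By (3.15) and (3.17), $M\gtrsim K$. For $j<N$ we have $\|(T_j-I)Bw\|\lesssim1$. Claim 1 and (3.18) therefore give
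$$\|F_NBw-Bw\|\lesssim N+\tau\|Bw\|\lesssim\|Bw\|/K.$$
Since $r_N=(\kappa_0\zeta_N,\varepsilon_NF_NBw)$, it follows that $\|r_N/M-\hat w\|\lesssim1/K$. The bound on $B^2v_0$ in Claim 2 also gives $\|r_0\|\lesssim1$.

For $N\le j\le n$ put
$$\pi_j=\prod_{N\le i<j}(1-\alpha_i)\ge\frac12,\qquad\tilde r_j=\frac{r_j}{M\pi_j}.$$
Suppose that $j<n$ and $\|\tilde r_j-\hat w\|\le1/20$. Then (3.17) and $\|L\|\le\Lambda$ give $\varrho_j\ge\Lambda/5$. By (3.2), $\lambda_j\le5/\Lambda$ and $\beta_j\lesssim\Lambda^{-2}$. Hence $\|q_j(L)-I\|\lesssim1/\Lambda$, and
$$\|\tilde r_{j+1}-\tilde r_j\|=\Big\|(q_j(L)-I)\tilde r_j+\frac{\alpha_jr_0}{M\pi_{j+1}}\Big\|\lesssim\frac1\Lambda+\frac{\alpha_j}K.$$
By (3.15), these bounds sum to $O(1/K)$ over $N\le j<n$. For large $K$, induction therefore keeps $\|\tilde r_j-\hat w\|\le1/20$ throughout. This proves the claim.

Claim 3 and (3.15) give $\prod_{N\le j<n}q_j(\kappa_0)\ge1/2$. By (3.14), all terms in the recursion for $\zeta_j$ are nonnegative, and
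$$\zeta_n\ge\sum_{N\le j<n}\frac{\alpha_j}2\prod_{j<i<n}(1-\alpha_i)q_i(\kappa_0)\ge\frac s8.\qquad\square$$

**Theorem 3.7.** *Let $0<a\le1/2$.*

(i) *For Algorithm 1.1, $E_n(a,h,\kappa)\to0$ for all $h,\kappa>0$.*

(ii) *For Algorithm 1.2 with nonincreasing weights, $E_n(a,h,\kappa)\to0$ for all $h,\kappa>0$ if and only if (1.3) holds.*

(iii) *For Algorithm 1.2 with nonincreasing weights and $\inf_{n\ge1}n\alpha_n>0$, there is $h$ such that $\liminf_{n\to\infty}E_n(0,h,\kappa_0)>0$.*

*The lower bounds in (ii) and (iii) already hold for finite-dimensional problems.*

*Proof.* Assume (1.3), allowing $\alpha_n\equiv0$. A problem satisfying (3.13) satisfies Condition 3.2 with $D=1$ and $g\equiv G=\max\{1,h^2\}$. Since $\|r_j\|\ge\kappa\|u_j\|$, (3.4) gives
$$\|u_{j+1}\|\le\alpha_j+\exp(-\theta\kappa^2\delta_j/2)\|u_j\|.$$
Fix an integer $\nu\ge1$ and put $N=\lfloor n^{1/16^\nu}\rfloor$. For large $n$, either some $j\in[N,n)$ has $\|r_j\|<j^{-2}$, or Lemma 3.2 applies on $\nu$ disjoint subintervals of $[N,n)$. Hence
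$$E_n(a,h,\kappa)\le\sum_{N\le j<n}\alpha_j+\frac1{\kappa N^2}+\exp\Big(-\frac{\theta^2\kappa^2\nu}{32eG}\Big).$$
Let $n\to\infty$ and then $\nu\to\infty$. This proves (i) and the sufficiency in (ii).

For the lower bounds, note that $(N/k)^{ak}\le e^N$ for $k\ge1$ and $0\le a\le1/2$. So the problem in Proposition 3.6 satisfies (3.13) whenever
$$h\ge\kappa_0\quad\text{and}\quad2R\le hN^a.\tag{3.19}$$

Suppose that (1.3) fails. For large $m$, the interval $[m,m^2]$ is covered by a bounded number of intervals $[N,N^{1+a/2})$ with integers $N\ge m$. Hence there are $s_0\in(0,1/4]$ and infinitely many $N$ with
$$\sum_{N\le j<N^{1+a/2}}\alpha_j\ge s_0.$$
For such an $N$, take the least $n$ with $s=\sum_{N\le j<n}\alpha_j\ge s_0$. If $N$ is large, then $s\le1/2$ and $R\le2KN^{a/2}/s_0$. So (3.19) holds for any fixed $h\ge\kappa_0$ once $N$ is large enough. Thus $\limsup E_n(a,h,\kappa_0)\ge s_0/8$.

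Finally, suppose that $\alpha_j\ge c/j$ for $j\ge1$, and put $s_0=\min\{c/3,1/4\}$. Given a large $n$, take the largest $N<n$ with $s\ge s_0$. Then $N\ge n/2$, $s\le1/2$ and $R\le2K/s_0$. So (3.19) holds with exponent $a=0$ and $h=\max\{\kappa_0,4K/s_0\}$. This proves (iii). □

**Remark 3.8.** Condition (1.3) fails for $\alpha_n\sim n^{-c}$ with $0<c\le1$, and for $\alpha_n\sim1/(n\log n)$. It holds for $\alpha_n\sim1/(n\log n\log\log n)$, and these weights still satisfy $\sum\alpha_n=\infty$.

**Remark 3.9.** Non-normality is essential in Theorem 3.7(iii). If $L$ is normal and $\|L^ku_0\|\le h^k$, the iterates stay in a spectral subspace on which $\|L\|\le h$. Then $\delta_n\gtrsim(1+h)^{-3}$, and the convergence is uniform for all admissible weights.

## 4. An illustrative example

In Theorem 3.7 the hard problem depends on $n$. For the usual weights, one fixed problem already separates the two methods.

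**Example.** Let $H=\ell_2$ and $b=0$, and define
$$t_0=\kappa_0,\qquad t_{j+1}=e^{t_j},\qquad L=\operatorname{diag}(t_j)_{j\ge0},\qquad x_0=(e^{-t_j^2})_{j\ge0}.$$
The operator is self-adjoint and strongly monotone. Since $t^ke^{-t^2/2}\le k^{k/2}$, Condition 3.2 holds with $g\equiv1$. So Algorithm 1.1 converges strongly to $0$. We show that *Algorithm 1.2 with $\alpha_n=1/(n+2)$ does not converge weakly to $0$.*

Fix a large $j$, put $t=t_j$ and $N=\lceil t^2\rceil$, and consider $n\le2N$. Let $\zeta_n$ be coordinate $0$ of $u_n$. Let $\xi_n$ be coordinate $j$ of $r_n$, and let $\eta_n$ be the norm of the part of $r_n$ in the coordinates below $j$. By (3.14), $\zeta_n\ge\alpha_n\zeta_0$. Hence the method never stops, and
$$\eta_n\gtrsim\alpha_n\gtrsim t^{-2}.$$

Since $\beta_n^2\le\delta_n/\theta$, we have $|q_n(y)|\lesssim1+\delta_ny^2$ for $y\ge0$. For $i>j$, coordinate $i$ of $u_n$ therefore has modulus at most $e^{-t_i^2}t_i^{6N}\le e^{-t_i^2/2}$. So the parts of $r_n$ and $Lr_n$ above coordinate $j$ have norm at most $\eta_n$.

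By (3.2), there are two cases for coordinate $j$:
$$\begin{cases}q_n(t)\ge1+\delta_nt^2/2\ge1+\beta_nt,&\text{if }\lambda_nt\ge2,\\ \beta_nt+\delta_nt^2\lesssim1/t,&\text{if }\lambda_nt<2.\end{cases}\tag{4.1}$$
In both cases $q_n(t)\gtrsim1+\delta_nt^2$. Thus $\xi_n>0$ and $\xi_{n+1}\ge(1-\alpha_n)q_n(t)\xi_n$. Also, since $t_{j-1}=\log t$,
$$\eta_{n+1}\lesssim\alpha_n+(1+\delta_n\log^2t)\eta_n\lesssim(1+\delta_n\log^2t)\eta_n.$$
For $z_n=\xi_n/\eta_n$ these bounds give
$$z_{n+1}\gtrsim\frac{1+\delta_nt^2}{1+\delta_n\log^2t}\,z_n\ge z_n,\tag{4.2}$$
$$\varrho_n\le1+\log t+tz_n^2,\qquad\frac{tz_n}{2+z_n}\le\sigma_n\le1+\log t+tz_n.\tag{4.3}$$

If $z_n\le t^{-1/3}$, then (4.3) and (3.3) give $\delta_n\gtrsim t^{-5/3}$. By (4.2), $z_{n+1}\gtrsim t^{1/3}z_n$, so $z_{n+1}\ge e^2z_n$ for large $t$. Since $z_0\ge e^{-t^2}$, the ratio $z_n$ exceeds $t^{-1/3}$ at some time up to $N$. From then on, (4.2) and the same growth estimate keep it above a constant multiple of $t^{-1/3}$.

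For $N\le n\le2N$ we thus have $\sigma_n\gtrsim t^{2/3}$. By (3.3), $\beta_nt\le1$ for large $t$. We also have $\xi_N=z_N\eta_N\ge t^{-3}$. In both cases of (4.1),
$$\log q_n(t)\ge\beta_nt/2-O(1/t).$$
Since $\prod_{N\le n<2N}(1-\alpha_n)=(N+1)/(2N+1)$, it follows that
$$t\|u_0\|\ge\xi_{2N}\ge\frac1{2t^3}\exp\Big(\frac t2\sum_{N\le n<2N}\beta_n-O(t)\Big).$$
Hence $\sum_{N\le n<2N}\beta_n\lesssim1$. By (3.14), $\prod_{N\le n<2N}q_n(\kappa_0)\gtrsim1$, and therefore
$$\zeta_{2N}\ge\zeta_0\,\frac N{2N+1}\prod_{N\le n<2N}q_n(\kappa_0)\gtrsim1.$$
The implied constant does not depend on $j$. So coordinate $0$ of $x_n$ does not tend to zero. □

## 5. Conclusions

For unconstrained affine maximal monotone problems, the continuity assumption in [13] can be replaced by smoothness of the initial residual. On the scale of Condition 3.2, criterion (1.2) gives the exact limit for Algorithm 1.1. For Algorithm 1.2 with nonincreasing weights, criterion (1.3) gives the exact limit for uniform convergence on the strongly monotone classes (3.13) with $0<a\le1/2$.

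Our convergence theorems do not cover constraints or nonlinear operators. We also leave open whether every nonincreasing sequence of weights violating (1.3) fails on a single problem with bounded $g$; Section 4 proves this for $\alpha_n=1/(n+2)$.

## References

[1] Brezis, H.: Functional Analysis, Sobolev Spaces and Partial Differential Equations. Springer, New York (2011)

[2] Caruso, N.A., Michelangeli, A.: Convergence of the conjugate gradient method with unbounded operators. arXiv:1908.10110

[3] Caruso, N.A., Michelangeli, A.: Krylov solvability of unbounded inverse linear problems. arXiv:2001.08127

[4] Dahlquist, G.: Convergence and stability for a hyperbolic difference equation with analytic initial-values. Math. Scand. **2**, 91–102 (1954)

[5] Gorny, A.: Contribution à l'étude des fonctions dérivables d'une variable réelle. Acta Math. **71**, 317–358 (1939)

[6] Greenberg, E., Loizou, N.: Extragradient and past extragradient methods for $(L_0,L_1)$-Lipschitz variational inequalities. arXiv:2610.16886 (2026)

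[7] Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)

[8] Iusem, A.N.: An iterative algorithm for the variational inequality problem. Comput. Appl. Math. **13**, 103–114 (1994)

[9] Khobotov, E.N.: Modifications of the extragradient method for solving variational inequalities and certain optimization problems. USSR Comput. Math. Math. Phys. **27**, 120–127 (1987)

[10] Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. i Mat. Metody **12**, 747–756 (1976)

[11] Maingé, P.E.: A hybrid extragradient-viscosity method for monotone operators and fixed point problems. SIAM J. Control Optim. **47**, 1499–1515 (2008)

[12] Sun, D., Zhang, L., Zhao, W.: Convergence analysis of the restarted moving-anchored extra-gradient method in the absence of local Lipschitz continuity. arXiv:2607.07585 (2026)

[13] Thong, D.V., Gibali, A.: Extragradient methods for solving non-Lipschitzian pseudo-monotone variational inequalities. J. Fixed Point Theory Appl. **21**, 20 (2019)

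[14] Trefethen, L.N., Embree, M.: Spectra and Pseudospectra. Princeton University Press, Princeton (2005)

[15] Yoon, T., Ryu, E.K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In: Proceedings of the 38th International Conference on Machine Learning (2021)
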